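# The Query Complexity of Local Search in Rounds with Small and Zero Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to find a local minimum in $t$ rounds when the answer must be reliable. Brânzei, Panageas, and Paparas showed that on bounded-degree graphs with $n$ vertices, two rounds and $O(n/\log n)$ queries succeed with probability $9/10$. We determine how far this can be improved. Our upper bounds hold on all connected bounded-degree graphs. The matching lower bounds hold on every such graph with separation number $\Omega(n)$, including every bounded-degree expander.

With $t\ge2$ rounds and error probability $2^{-\ell}\le 1/10$, the worst-case number of queries is
$$\Theta\left(\min\left\{n,\ \frac{n\ell}{t\log(1+\sqrt{n\ell}/t)}\right\}\right).$$
Thus polynomially small error requires $\Omega(n)$ queries in any constant number of rounds.

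With zero error and $t\le2\log^*n$ rounds, the expected number of queries is $\Theta\big(n\log^{(\lceil t/2\rceil)}n/\log n\big)$, where $\log^{(k)}$ is the $k$-fold logarithm. In this range, adding an even-numbered round saves only a constant factor. We also give tight zero-error bounds for every larger $t$.

## 1 Introduction

Local search improves a candidate solution by small changes until no change helps. In the query model of Aldous [Ald83], the candidates are the $n$ vertices of a known graph. Their values are hidden and are learned by queries, and the task is to find a vertex with no better neighbor.

Aldous's algorithm samples vertices at random and runs steepest descent from the best one. It makes $O(\sqrt n)$ queries on bounded-degree graphs, but the descent is sequential. When evaluations are slow and can run side by side, the number of rounds also matters [BL22].

Brânzei, Panageas, and Paparas [BPP26] studied $t$-round algorithms on general graphs. For separation number $s$ and maximum degree $\Delta$, they gave a deterministic algorithm with $O(tn^{1/t}(s\Delta)^{1-1/t})$ queries and a randomized lower bound of $\Omega(tn^{1/t}-t)$. The deterministic bound is trivial when $s=\Omega(n)$. For that case they analyzed a parallel form of Aldous's algorithm, which makes $O(n/(t\log n)+t\sqrt n)$ queries when the degree is bounded. This rules out a linear lower bound for two rounds on expanders.

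Their randomized algorithm may fail with probability $1/10$. We ask what it costs to reduce this probability or to remove it. For bounded degree and $s=\Omega(n)$, we answer both questions up to constant factors.

### 1.1 Examples

**Many searches.** A program that calls local search $n^{0.01}$ times, and needs every call to succeed, needs polynomially small error per call. Running $\Theta(\log n)$ copies of the two-round algorithm in parallel achieves this, but costs $\Theta(n)$ queries. We show that on expanders, no algorithm with a constant number of rounds has a smaller worst-case order.

**A fixed deadline.** A laboratory has time for $t$ batches of experiments and must finish with a true local optimum. It can tolerate a large batch if that batch is rarely needed, so the relevant cost is the expected number of experiments. On expanders, a third batch reduces this cost by an unbounded factor. A fourth does not, and a fifth does again.

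### 1.2 Error Probability and Complexity of Local Search

We first give an informal account of the bounds. On an expander, a round with $b$ queries can follow a descending path for about $\log(1+b)$ steps. So $q$ queries in $t$ rounds can follow it for about $L=t\log(1+q/t)$ steps. A random sample of size $q$ misses the last $L$ vertices of the path with probability about $e^{-qL/n}$. This suggests the tradeoff $qL\approx n\log(1/\delta)$ for error $\delta$.

A zero-error algorithm can respond to an unlucky sample by drawing an exponentially larger one. However, an unlucky sample on a long path looks like a typical sample on a shorter path. Telling them apart takes a round of descent, so each exponential increase takes two rounds.

### 1.3 Model

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, and let $f:V\to\mathbb R$ be unknown. A vertex $v$ is a *local minimum* if $f(v)\le f(w)$ for every neighbor $w$. In each round, an algorithm chooses a set of vertices, based on earlier answers, and receives their values. A $t$-round algorithm uses at most $t$ rounds on every run. All algorithms are classical.

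**Query Complexity.** Let $R_{t,\delta}(G)$ be the least $q$ for which some randomized $t$-round algorithm always makes at most $q$ queries and, on every input, finds a local minimum with probability at least $1-\delta$. The randomized complexity of [BPP26] is $R_{t,1/10}$.

Let $Z_t(G)$ be the optimal expected number of queries, on a worst-case input, among $t$-round algorithms that succeed with probability one on every input.

**Graph Features.** A *balanced separator* of a graph on $n'$ vertices is a set whose removal leaves two parts, each with at most $2n'/3$ vertices and with no edge between them. The *separation number* $s(G)$ is the least $s$ such that every subgraph has a balanced separator of size at most $s$. Bounded-degree expanders have $s(G)=\Omega(n)$.

**Conventions.** Fix $\Delta\ge3$ and $\sigma\in(0,1]$. All constants, including those in asymptotic notation, depend only on $\Delta$ and $\sigma$. We assume $n$ is large in terms of these two numbers.

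Logarithms have base $2$, and $\log^*n$ is the least $k$ with $\log^{(k)}n\le2$. In particular, $\log^{(k)}n>1$ for $k\le\log^*n$. Define
$$F(t,\ell)=\frac{n\ell}{t\log(1+\sqrt{n\ell}/t)}.$$

### 1.4 Our Results

Our first result is the tradeoff between queries, rounds, and error.

**Theorem 1.** *Let $G$ be a connected graph with $n$ vertices, maximum degree at most $\Delta$, and $s(G)\ge\sigma n$. For all $t\ge2$ and $0<\delta\le1/10$,*
$$R_{t,\delta}(G)=\Theta\big(\min\{n,\ F(t,\log(1/\delta))\}\big).$$
*The upper bound does not need the assumption on $s(G)$.*

Three special cases are worth stating.

- For $\delta=1/10$ and $t\le n^{0.49}$, the complexity is $\Theta(n/(t\log n))$. So the first term in the randomized bound of [BPP26] is optimal.
- For constant $t$ and $\delta=n^{-\Omega(1)}$, the complexity is $\Theta(n)$.
- With unlimited rounds, the complexity is $\Theta(\min\{n,\sqrt{n\log(1/\delta)}\})$. At constant error, this removes the logarithm from the bound $\Omega(\sqrt n/\log n)$ for expanders in [BCR24].

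Our second result covers algorithms that never fail.

**Theorem 2.** *Let $G$ be a connected graph with $n$ vertices, maximum degree at most $\Delta$, and $s(G)\ge\sigma n$. Then*
$$Z_t(G)=\begin{cases}\Theta\left(\dfrac{n\,\log^{(\lceil t/2\rceil)}n}{\log n}\right)&\text{if }1\le t\le2\log^*n,\\[2ex] \Theta\big(F(u,1)\big)&\text{if }t=2\log^*n+u\text{ with }u\ge1.\end{cases}$$
*The upper bounds do not need the assumption on $s(G)$.*

| Rounds | Order of $Z_t(G)$ |
|---|---|
| 1 or 2 | $n$ |
| 3 or 4 | $n\log\log n/\log n$ |
| 5 or 6 | $n\log\log\log n/\log n$ |
| $2\log^*n$ | $n/\log n$ |

Matching the two-round cost of [BPP26] without error therefore requires $2\log^*n-O(1)$ rounds. Beyond that point, $Z_{2\log^*n+u}(G)=\Theta(R_{u+1,1/10}(G))$.

The theorems also identify the bounded-degree graphs on which reliable search in few rounds is sublinear.

**Corollary 1.** *For a sequence of connected bounded-degree graphs with $n\to\infty$, the following are equivalent:*

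1. *$s(G)=o(n)$.*
2. *Some deterministic two-round algorithm makes $o(n)$ queries.*
3. *$Z_2(G)=o(n)$.*
4. *$R_{t,n^{-c}}(G)=o(n)$ for some fixed $t\ge2$ and $c>0$.*

Indeed, Theorem 1 of [BPP26] gives a deterministic two-round algorithm with at most $8\sqrt{ns\Delta}$ queries. So item 1 implies item 2, which implies items 3 and 4. If item 1 fails, apply Theorems 1 and 2 along a subsequence with $s(G)\ge\sigma n$ for some fixed $\sigma>0$.

Finally, we determine how many random bits are needed.

**Proposition 1.** *In the setting of Theorem 1, algorithms limited to $B$ random bits have query complexity $\Theta\big(R_{t,\delta}(G)+n/(1+\delta2^B)\big)$.*

The main work is in the lower bounds. We hide the local minimum at the end of a random walk, and must show that the walk escapes the queries with some probability that may be exponentially small. A union bound over the queries cannot do this, because the expected number of hits is large. We instead follow the top eigenvalue and eigenvector of the walk killed on the queried set. The losses in successive rounds are ratios of eigenvalues, and their product telescopes.

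## 2 Related Work

**The Boolean Hypercube and Grids.** Random walks have supplied hard instances since [Ald83]. Aaronson [Aar06] analyzed them with an adversary method, and Zhang [Zha09] obtained tight bounds on the hypercube and on grids of fixed dimension at least four. Llewellyn, Tovey, and Trick [LTT89] related deterministic complexity to separators.

**General Graphs.** Lower bounds are known in terms of separation number [SS04, BCR24], congestion [BCR24], mixing time [BR24], and the diameter of vertex-transitive graphs [DR10]. The best published randomized lower bound we know for all bounded-degree expanders is $\Omega(\sqrt n/\log n)$ [BCR24]. A tight quantum bound of $\Theta(n^{1/3})$ on random regular graphs and certain high-girth expanders is reported in [Sen26]. These results concern constant error and unlimited rounds.

**Local Search in Rounds.** The closest works are [BL22] and [BPP26]. Our Algorithm 1 is the parallel steepest descent of [BPP26] with different parameters. The event $\mathcal G_j$ in Section 4.3, on which the algorithm learns one path segment per round, adapts the good staircases of Brânzei and Li [BL22]. In their setting most staircases are good, whereas in ours good staircases can be rare.

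**Tools.** Finding an expander inside a graph with no small separators is standard [BPTW10], as is pruning an expander after deletions [Upf94, SW19]. Approximating a killed chain by its top eigenvector is the theory of quasi-stationary distributions [DS65]. Lower bounds on the probability that an expander walk avoids a *fixed* set appear in [AFWZ95]; our set grows adaptively. Batch sizes that grow like a tower occur in other round tradeoffs, such as [ST13]. The upper bound in Proposition 1 follows Newman's sampling argument [New91].

## 3 Algorithms

In this section $G$ is any connected graph of maximum degree at most $\Delta$.

We use two facts about $F$. Write $F=F(t,\ell)$ and $w=\sqrt{n\ell}/t$, so that $F/t=w^2/\log(1+w)$. This lies in $[w/2,w]$ when $w\le1$, and in $[w,w^2]$ when $w\ge1$. Hence $F\ge\sqrt{n\ell}/2$ and
$$n\ell/2\ \le\ F\cdot t\log(1+F/t)\ \le\ 2n\ell.\tag{1}$$
Also, directly from the definition,
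$$F(t',\ell)\le(t/t')\,F(t,\ell)\qquad\text{for }t'\le t.\tag{2}$$

### 3.1 Small-Error Algorithm

Order the vertices by value, breaking ties by index. The *descent path* from $v$ repeatedly moves to the least neighbor, as long as that neighbor is smaller than the current vertex. It ends at a local minimum.

**Algorithm 1: Parallel steepest descent [BPP26], with parameters $z,T,r$.**

- **Round 1.** Query $z$ independent uniform vertices, and let $v$ be the least.
- **Rounds $2$ to $T+1$.** Query the ball of radius $r$ around $v$. This reveals all neighbors of the first $r$ vertices of the descent path from $v$. If the path ends at one of these vertices, output it and stop. Otherwise, move $v$ forward $r$ steps along the path.
- If nothing has been output, give up.

**Lemma 1.** *Algorithm 1 makes at most $z+2T\Delta^r$ queries and never outputs a wrong vertex. It gives up only if the descent path from the least sample has more than $Tr$ vertices. This has probability at most $e^{-zTr/n}$.*

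*Proof.* A ball of radius $r$ has at most $2\Delta^r$ vertices, and each round examines $r$ new vertices of the path. If the path has more than $Tr$ vertices, then the sample missed the $Tr$ least vertices of $G$. ∎

*Proof of the upper bound in Theorem 1.* Querying all vertices costs $n$, so it suffices to achieve $O(F)$, where $\ell=\log(1/\delta)$ and $F=F(t,\ell)$. Set
$$T=\min\{t-1,\lceil F\rceil\},\qquad r=\lceil\log_\Delta(1+F/T)\rceil,\qquad z=\lceil n\ell/(Tr)\rceil.$$
By Lemma 1, the error is at most $e^{-\ell}\le\delta$, and the descent costs at most $2\Delta(T+F)=O(F)$.

For either value of $T$, we have $Tr=\Omega(t\log(1+F/t))$. By (1) this is $\Omega(n\ell/F)$, so $z=O(F)$. ∎

*Proof of the upper bound in Proposition 1.* We may assume $F<n$. Keep $T$ and $r$, and put $p=Tr$ and $k=\lfloor\delta2^B\rfloor+1$. Since $p=\Omega(\log(1+F))=\Omega(\log n)$, the graph has at most $n\Delta^p\le e^{Cp}$ paths on $p$ vertices, for a constant $C$.

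Draw $2^B$ independent samples of size $z$. The probability that some such path is missed by $k$ of the samples is at most
$$e^{Cp}\binom{2^B}{k}e^{-kzp/n}\le e^{Cp}(e/\delta)^ke^{-kzp/n}.$$
This is less than $1$ for some $z=O(n\ell/p+n/k)=O(F+n/k)$. Fix samples for which it does not happen, and let the random bits select one of them in round 1.

Now fix $f$, and call a vertex *deep* if its descent path has more than $p$ vertices. If no vertex is deep, the algorithm succeeds. Otherwise, let $v$ be the least deep vertex. The $p$ vertices after $v$ on its descent path are smaller than $v$. If the sample meets them, its least vertex is not deep. So at most $k-1\le\delta2^B$ samples lead to failure. ∎

### 3.2 Zero-Error Algorithm

As a warm-up, consider three rounds. Run the two-round algorithm with error $1/\log n$, and query everything if it gives up. The expected cost is $O(n\log\log n/\log n)$. With more rounds, we put cheaper attempts first.

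**Algorithm 2: Growing samples, with parameter $1\le k\le\log^*n$.**

Let $r=\lfloor\frac12\log_\Delta n\rfloor$ and $y_i=\log^{(k+1-i)}n$ for $1\le i\le k$.

- **Stage $i<k$.** Run Algorithm 1 with $T=1$ and $z=\lceil y_in/r\rceil$, using fresh randomness. Stop if it outputs a vertex.
- **Stage $k$.** Query all vertices and output the least.

*Proof of the upper bounds in Theorem 2.* Algorithm 2 is always correct and uses at most $2k-1$ rounds. Stage $i$ costs $O(y_in/\log n)$, including when $i=k$. Since $y_i>1$ and $y_{i+1}=2^{y_i}$, stage $i+1$ is reached with probability at most
$$e^{-(y_1+\dots+y_i)}\le e^{-(i-1)}/y_{i+1}.$$
The expected cost is therefore $O(y_1n/\log n)$. Taking $k=\lceil t/2\rceil$ proves the first case.

Now let $t=2\log^*n+u$. Put $u_i=\lfloor u/2^i\rfloor$, and let $I\ge0$ be the number of indices $i\ge1$ with $u_i\ge2$. For $i=1,\dots,I$, run Algorithm 1 tuned for $u_i$ rounds and error $1/10$, stopping at the first success. If no attempt succeeds, run Algorithm 2 with $k=\log^*n$. This uses at most $t$ rounds.

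By (2), attempt $i$ costs $O(2^iF(u,1))$. It is reached with probability at most $10^{-(i-1)}$. Algorithm 2 is reached with probability at most $10^{-I}\le4/u$, so it contributes $O(n/(u\log n))=O(F(u,1))$. The total is $O(F(u,1))$. ∎

## 4 Lower Bounds

From now on, assume also that $s(G)\ge\sigma n$. The standard Lemmas 2 and 3 are proved in Appendix A.

**Lemma 2.** *The graph $G$ has a subgraph $H$ with vertex set $U$ of size $N\ge2\sigma n/3$, such that $|\partial A|\ge\sigma|A|$ for all $A\subseteq U$ with $|A|\le N/2$. Here $\partial A$ is the set of vertices in $U\setminus A$ that have an $H$-neighbor in $A$.*

Fix $H$ and a vertex $x_0\in U$. A *walk* starts at $x_0$, and at each step either stays put or crosses an edge of $H$.

**Definition 1 (Staircase).** The staircase of a walk $x=(x_0,\dots,x_L)$ is the function
$$f_x(v)=\begin{cases}-\max\{i:x_i=v\}&\text{if the walk visits }v,\\ \operatorname{dist}_G(x_0,v)&\text{otherwise.}\end{cases}$$

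This is the usual construction; see [Aar06, DR10].

**Remark 1.** The only local minimum of $f_x$ is $x_L$. A vertex last visited at time $i<L$ has the better neighbor $x_{i+1}$. An unvisited vertex has a better neighbor on a shortest path to $x_0$.

Moreover, if $x_{\tau+1},\dots,x_L$ avoid a set $W$, then $f_x$ agrees on $W$ with the staircase of $(x_0,\dots,x_\tau)$.

**The Random Walk.** Let $X_0=x_0,X_1,\dots$ be the Markov chain that crosses each incident edge of $H$ with probability $1/(2\Delta)$ and otherwise stays put. Its transition matrix $P$ is symmetric, with diagonal entries at least $1/2$ and conductance at least $\sigma/(2\Delta)$.

A reversible chain of conductance $\phi$ has spectral gap at least $\phi^2/2$ [SJ89]. So all eigenvalues of $P$ other than the top one lie in $[0,1-\gamma]$, where $\gamma=\sigma^2/(8\Delta^2)$. Set $\varepsilon_0=\gamma/1600$.

### 4.1 Properties of the Construction

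Queries can cut off small pockets of $H$ or create long corridors. We remove these by making the algorithm query them too.

**Definition 2 (Closed sets).** A set $W\subseteq U$ is *closed* if $|\partial A\setminus W|\ge\sigma|A|/2$ for every $A\subseteq U\setminus W$ with $|A|\le N/2$. An algorithm is *closed* if it queries only vertices of $U$ and, after each round, the set of all vertices queried so far is closed.

**Lemma 3.** *On staircase inputs, every algorithm can be simulated by a closed algorithm with the same rounds and output. On each run, the simulation makes all the original queries that lie in $U$, and at most $16/\sigma^2$ times as many queries in total.*

If $W$ is closed, then balls in $H-W$ grow by a factor of at least $1+\sigma/2$ per step until they have more than $N/2$ vertices. So $H-W$, if nonempty, is connected and has diameter $O(\log n)$.

Let $P_W$ be $P$ with the rows and columns of $W$ set to zero. For $g\ge1$, the entry $P_W^g(x,y)$ is the probability of going from $x$ to $y$ in $g$ steps without touching $W$. Let $\lambda_W$ be the largest eigenvalue of $P_W$. It does not increase as $W$ grows.

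For closed $W\ne U$, let $\psi_W$ be the nonnegative eigenvector for $\lambda_W$ with Euclidean norm $1$. It vanishes on $W$. In particular, $\lambda_\emptyset=1$ and $\psi_\emptyset=\mathbf 1/\sqrt N$.

**Lemma 4 (Killed Walk Lemma).** *There is an integer $m$ with $\log n\le m=O(\log n)$ such that the following holds whenever $W$ is closed, $|W|\le\varepsilon N$, and $\varepsilon\le\varepsilon_0$.*

*(a) $\lambda_W\ge1-\varepsilon$ and $\|\psi_W-\psi_\emptyset\|^2\le2\varepsilon/\gamma$.*

*(b) For all $g\ge m$ and $x,y\in U$,*
$$\big|P_W^g(x,y)-\lambda_W^g\psi_W(x)\psi_W(y)\big|\le\tfrac1N\,\lambda_W^g\psi_W(x)\psi_W(y).$$

*Proof.* (a) The entries $P(w,x)$ with $w\in W$ and $x\notin W$ sum to at most $|W|/2$. The Rayleigh quotient of the indicator of $U\setminus W$ is therefore at least $1-|W|/(2|U\setminus W|)\ge1-\varepsilon$.

Put $c=\langle\psi_W,\psi_\emptyset\rangle\in[0,1]$. Then
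$$1-\varepsilon\le\langle\psi_W,P\psi_W\rangle\le1-\gamma(1-c^2).$$
So $\|\psi_W-\psi_\emptyset\|^2=2(1-c)\le2(1-c^2)\le2\varepsilon/\gamma$.

(b) If $x$ and $y$ are adjacent in $H-W$, then $\psi_W(x)\ge\lambda_W\psi_W(x)\ge\psi_W(y)/(2\Delta)$. Some entry of $\psi_W$ is at least $N^{-1/2}$, and $H-W$ has diameter $O(\log n)$. Hence $\psi_W\ge n^{-C}$ on $U\setminus W$, for a constant $C$.

By interlacing, all other eigenvalues of $P_W$ lie in $[0,1-\gamma]$. The left side of (b) is thus at most $(1-\gamma)^g$. Since $\lambda_W\ge1-\gamma/2$, this is at most $(1-\gamma/2)^g\lambda_W^g$. Choose $m$ so that $(1-\gamma/2)^m\le n^{-2C-1}$. This proves (b) for $x,y\notin W$. Otherwise both sides vanish. ∎

Fix this $m$. Since $m=O(\log N)$, there is a constant $\theta<1$ with $\theta\ge1-\gamma\ge1/2$ and $\theta^m\ge1/N$. Consequently,
$$P^g(x,y)\le1/N+(1-\gamma)^g\le2\theta^g\qquad\text{for }0\le g\le m.\tag{3}$$

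### 4.2 Lower Bound for Small Error

**Proposition 2.** *There are constants $c,C>0$ such that the following holds for all integers $t\ge1$ and $1\le q\le cn$. Let*
$$L=\big\lceil C\big(t\log(1+q/t)+\log n\big)\big\rceil.$$
*On the staircase of $(X_0,\dots,X_L)$, every deterministic $t$-round algorithm with at most $q$ queries leaves $X_L$ unqueried with probability at least $\frac12e^{-CqL/n}$.*

*Proof.* We use only that $L$ is at least the stated value, which increases with $t$. After skipping empty rounds, we may therefore assume $t\le q$. Take $C$ large enough that $L\ge\max\{t,4m\}$.

By Lemma 3, we may assume that the algorithm is closed and makes at most $K=\lceil16q/\sigma^2\rceil$ queries. Put $\varepsilon=K/N=O(q/n)$. Choose $c$ so that
$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad e^{-18\varepsilon/\gamma}\ge\theta^{1/16}.\tag{4}$$

**Histories and Progress.** Let $W_j$ be the set queried in the first $j$ rounds, with $W_0=\emptyset$. Let $\tau_j$ be the least $i\ge0$ such that $X_i,\dots,X_L$ avoid $W_j$, with $\tau_j=L+1$ if $X_L\in W_j$. The *jump* in round $j$ is $g_j=\tau_j-\tau_{j-1}\ge0$. Call it *short* if $g_j\le m$.

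When $\tau_j\le L$, the *history* after round $j$ is $(\tau_1,\dots,\tau_j;X_0,\dots,X_{\tau_j})$. By Remark 1, the sets $W_1,\dots,W_{j+1}$ are the ones produced on the staircase of $(X_0,\dots,X_{\tau_j})$. So the history determines them.

Conversely, every continuation of this prefix that avoids $W_j$ gives the same answers in the first $j$ rounds, and hence the same history. Thus, given the history, the rest of the walk is the chain started at $X_{\tau_j}$ and conditioned to avoid $W_j$.

Let $J$ be the first round $j$ with $g_j>m$ or $\tau_j>L-2m$, and let $J=t$ if there is none. Let $\mathcal E$ be the event that $g_1,\dots,g_J$ are all short. If $\mathcal E$ holds and $\tau_J\le L-2m$, then $J=t$ and $X_L$ is unqueried.

**The Probability That All Jumps Are Short.** Fix a history after round $j-1$ for which $J\ge j$. Put $x=X_{\tau_{j-1}}$ and $d=L-\tau_{j-1}\ge2m$. Write $\lambda,\psi$ for the eigenvalue and eigenvector of $W_{j-1}$, and $\lambda',\psi'$ for those of $W_j$.

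The jump $g_j$ is short exactly when the walk avoids $W_j$ from time $\tau_{j-1}+m$ on. By Lemma 4(b), this has conditional probability
$$\frac{\big(P_{W_{j-1}}^{m}P_{W_j}^{d-m}\mathbf 1\big)(x)}{\big(P_{W_{j-1}}^{d}\mathbf 1\big)(x)}\ \ge\ \frac{(1-1/N)^2}{1+1/N}\cdot\langle\psi,\psi'\rangle\cdot\frac{\langle\psi',\psi_\emptyset\rangle}{\langle\psi,\psi_\emptyset\rangle}\cdot\Big(\frac{\lambda'}{\lambda}\Big)^{d-m}.$$
The first factor is at least $1-3/N\ge1-3\varepsilon/\gamma$. By Lemma 4(a), the second is $1-\|\psi-\psi'\|^2/2\ge1-4\varepsilon/\gamma$, and the third is at least $1-\varepsilon/\gamma$. Since $\lambda'\le\lambda$,
$$\Pr[g_j\le m\mid\text{history}]\ge\kappa\,(\lambda'/\lambda)^L,\qquad\text{where }\kappa=1-8\varepsilon/\gamma.\tag{5}$$

Define $M_j=\mathbb 1[g_1,\dots,g_j\le m]\,\lambda_{W_j}^{-L}$ for $j\le J$, and $M_j=M_J$ for $j>J$. Then $M_0=1$. The set $W_j$ is determined by the previous history, so (5) gives $\mathbb E[M_j]\ge\kappa\,\mathbb E[M_{j-1}]$. Also, $M_t\le\mathbb 1_{\mathcal E}(1-\varepsilon)^{-L}$. Using $t\le L$, and $1-y\ge e^{-2y}$ for $0\le y\le1/2$, we obtain
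$$\Pr[\mathcal E]\ge\kappa^t(1-\varepsilon)^L\ge e^{-18\varepsilon L/\gamma}.\tag{6}$$

**Short Jumps Rarely Reach the End.** Suppose that $\mathcal E$ holds and $\tau_J>L-2m$. Then $L/2\le\tau_J\le L-m$. We take a union bound over the value $j$ of $J$, the jumps $g_1,\dots,g_j$, and the batch sizes $b_i=|W_i\setminus W_{i-1}|$.

Fix these numbers and put $s_i=g_1+\dots+g_i$. Let $S_i$ be the set first queried in round $i$ on the staircase of $(X_0,\dots,X_{s_{i-1}})$. It depends only on that prefix.

If the actual run has the fixed parameters, then $S_i=W_i\setminus W_{i-1}$. If also $g_i\ge1$, the definitions of $\tau_{i-1}$ and $\tau_i$ put $X_{s_i-1}$ in this set. So the following event holds for every $i\le j$:
$$g_i=0,\qquad\text{or}\qquad |S_i|=b_i\ \text{ and }\ X_{s_i-1}\in S_i.$$
This event is determined by $X_0,\dots,X_{s_i}$. By the Markov property and (3), its probability given $X_0,\dots,X_{s_{i-1}}$ is at most $4(1+b_i)\theta^{g_i}$. The fixed parameters therefore occur with probability at most $\prod_{i\le j}4(1+b_i)\theta^{g_i}$.

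To sum over the parameters, we use
$$\sum_{b_1+\dots+b_j\le K}\ \prod_{i}(1+b_i)=\binom{K+2j}{2j},\qquad \sum_{g_1+\dots+g_j\ge L/2}\theta^{g_1+\dots+g_j}\le\frac{\theta^{L/4}}{(1-\sqrt\theta)^{j}}.$$
The first sum is the coefficient of $y^K$ in $(1-y)^{-2j-1}$. Summing over $j\le t$ gives, for a constant $C'$ independent of $C$,
$$\Pr[\mathcal E\text{ and }\tau_J>L-2m]\le\big(C'(1+q/t)\big)^{2t}\theta^{L/4}\le\tfrac12\theta^{L/16}.\tag{7}$$
The last inequality holds for large $C$, because $L\ge Ct\log(1+q/t)$ and $q\ge t$.

By (4), the right side of (7) is at most half the right side of (6). So $X_L$ is unqueried with probability at least $\frac12e^{-18\varepsilon L/\gamma}$. For large $C$, this is at least $\frac12e^{-CqL/n}$. ∎

*Proof of the lower bound in Theorem 1.* Take an optimal algorithm and add a round that queries its output. It now has $t+1$ rounds and at most $q=R_{t,\delta}(G)+1$ queries. If $q>cn$, we are done.

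Otherwise, apply Proposition 2 to each choice of the random bits and average. With $\ell=\log(1/\delta)$, this gives $\delta\ge\frac12e^{-CqL/n}$, and so
$$q\,\big(t\log(1+q/t)+\log n\big)=\Omega(n\ell).$$
Since $t\log(1+q/t)\le2q$, we get $q=\Omega(\sqrt n)$. Since $t\log(1+q/t)\ge\log(1+q)$, the term $\log n$ can then be dropped.

Thus $h(q)=\Omega(n\ell)$, where $h(y)=yt\log(1+y/t)$. By (1), $h(q)=\Omega(h(F(t,\ell)))$. The function $h$ is increasing and satisfies $h(ay)\le ah(y)$ for $0<a\le1$. Hence $q=\Omega(F(t,\ell))$. ∎

*Proof of the lower bound in Proposition 1.* An algorithm with $B$ random bits and $q$ queries has $q\ge R_{t,\delta}(G)\ge1$. Run it in parallel with $k=\lfloor\delta2^B\rfloor+1$ distinct bit strings, and then query the $k$ outputs. On every input, one of these outputs is correct. So this deterministic algorithm always queries a local minimum, and Proposition 2 forces $k(q+1)>cn$. ∎

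### 4.3 Lower Bound for Zero Error

A zero-error algorithm can make many queries on rare runs. To control those runs, we need a bounded substitute for the eigenvector. Define
$$\varphi_W(x)=\min\{1,\sqrt N\,\psi_W(x)\}.$$

**Lemma 5.** *Let $W$ and $W'$ be closed sets of size at most $\varepsilon N$, where $1/N\le\varepsilon\le\varepsilon_0$. Then, pointwise,*
$$P_W^m\varphi_{W'}\ge\big(1-4\sqrt{\varepsilon/\gamma}\big)\,\lambda_W^m\,\varphi_W.$$
*The factor in parentheses is at least $0.9$.*

*Proof.* The vector $\xi=\varphi_{W'}/\sqrt N=\min\{\psi_\emptyset,\psi_{W'}\}$ is at least as close to $\psi_\emptyset$ as $\psi_{W'}$ is. By Lemma 4(a), $\|\xi-\psi_W\|\le3\sqrt{\varepsilon/\gamma}$, and so $\langle\psi_W,\xi\rangle\ge1-3\sqrt{\varepsilon/\gamma}$. By Lemma 4(b),
$$(P_W^m\varphi_{W'})(x)\ge(1-1/N)\,\lambda_W^m\,\sqrt N\psi_W(x)\,\langle\psi_W,\xi\rangle.$$
Finally, $\sqrt N\psi_W\ge\varphi_W$ and $1/N\le\sqrt{\varepsilon/\gamma}\le1/40$. ∎

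**Proposition 3.** *Let $0\le k<\log^*n$ be an integer with $\log^{(k+1)}n\ge1/\varepsilon_0$. Then:*

*(i) $Z_{2k+2}(G)=\Omega\big(n\log^{(k+1)}n/\log n\big)$.*

*(ii) $Z_{2k+t_0}(G)=\Omega\big(n/(t_0\log n)\big)$ for $2\le t_0\le4\log^*n$.*

*Proof.* In case (i), set $t_0=2$ and $\alpha=\varepsilon_0\log^{(k+1)}n$. In case (ii), set $\alpha=1/(8t_0)$. Let $t=2k+t_0$.

Suppose that a closed $t$-round algorithm $\mathcal A$ has zero error and expected cost at most $\alpha N/(8m)$ on every staircase. We derive a contradiction. Both claims then follow from Lemma 3.

**Budgets.** Let $\beta_0=\max\{1,\alpha\}$ and $\beta_i=2^{21\beta_{i-1}}$. Define the nondecreasing sequence
$$a_0=0,\qquad a_1=\dots=a_{t_0}=\alpha,\qquad a_{t_0+2i-1}=a_{t_0+2i}=\beta_i\quad(1\le i\le k).$$
Since $1/\varepsilon_0\ge1600$, we have $\beta_i/\varepsilon_0\le2^{\beta_{i-1}/\varepsilon_0}$. Also, $\beta_0/\varepsilon_0\le\log^{(k+1)}n$. Hence $\beta_k\le\varepsilon_0\log n$, and $1/N\le a_j/m\le\varepsilon_0$ for $1\le j\le t$.

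Let $\mathcal A'$ follow $\mathcal A$ with one change. If round $j$ would bring the total number of queries above $a_jN/m$, then $\mathcal A'$ *aborts*: it skips that batch and all later ones. On any fixed staircase, Markov's inequality gives
$$\Pr[\mathcal A'\text{ aborts in round }j\text{ or later}]\le\frac{\alpha}{8a_j}.\tag{8}$$

**Extending the Staircase.** Draw the walk independently of the algorithm's random bits. Let $f_j$ be the staircase of $(X_0,\dots,X_{jm})$. We run $\mathcal A'$ on all these inputs with the same random bits.

Let $W_0=\emptyset$, and let $W_j$ be the set that $\mathcal A'$ queries in its first $j$ rounds on $f_{j-1}$. This set is closed and has size at most $a_jN/m$. Define the event
$$\mathcal G_j:\quad X_{im},\dots,X_{(i+1)m}\text{ avoid }W_i\text{ for every }0\le i<j.$$

We claim that on $\mathcal G_j$, the runs on $f_{j-1}$ and $f_j$ coincide through the choice of batch $j$, including any decision to abort. This is clear for $j=1$. If it holds for $j$, then the run on $f_j$ queries $W_j$ in its first $j$ rounds. On $\mathcal G_{j+1}$, the functions $f_j$ and $f_{j+1}$ agree on $W_j$ by Remark 1. So the claim holds for $j+1$.

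Put $Y_j=\mathbb 1_{\mathcal G_j}\,\varphi_{W_j}(X_{jm})\in[0,1]$, so that $Y_0=1$. The random bits and $X_0,\dots,X_{jm}$ determine $Y_j$, $W_j$, and $W_{j+1}$. Given these data, Lemmas 4(a) and 5 show that the conditional expectation of $Y_{j+1}$ is
$$\mathbb 1_{\mathcal G_j}\big(P_{W_j}^m\varphi_{W_{j+1}}\big)(X_{jm})\ge\rho_jY_j,\qquad\rho_j=\Big(1-4\sqrt{\tfrac{a_{j+1}}{\gamma m}}\Big)e^{-2a_j}\ge0.9\,e^{-2a_j}.\tag{9}$$

For $0\le j<t$, let $\mathcal N_j$ be the event that $\mathcal A'$ does not abort in rounds $1,\dots,j+1$ on $f_j$. It is determined by the same data. Define
$$\Phi_j=\mathbb E\big[Y_j\,\mathbb 1_{\mathcal N_j}\big].$$
We will show that $\Phi_{t-1}>0$.

**The First $t_0$ Rounds.** Each $f_j$ is independent of the random bits, so (8) applies to it. By (8) and (9),
$$\Phi_{t_0-1}\ge\Big(1-4\sqrt{\tfrac{\alpha}{\gamma m}}\Big)^{t_0-1}e^{-2\alpha(t_0-2)}-\frac18.$$
In case (i), the first term is at least $0.9$. In case (ii), it is at least $\big(1-O(\sqrt{t_0/m})\big)e^{-1/4}$, which exceeds $0.7$ for large $n$. In both cases, $\Phi_{t_0-1}\ge1/2$.

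**The Remaining Rounds.** Let $t_0\le j<t$. If $\mathcal G_j$ and $\mathcal N_{j-1}$ hold but $\mathcal N_j$ does not, then the run on $f_j$ aborts in round $j+1$. Since $Y_j\le1$, inequalities (8) and (9) give
$$\Phi_j\ge\tfrac12e^{-2a_{j-1}}\,\Phi_{j-1}-\frac{\alpha}{8a_{j+1}}.\tag{10}$$
This compares $a_{j+1}$ with $a_{j-1}$, which is why the budgets need to grow only in every second round.

Let $p_j=\frac12\prod_{l=t_0-1}^{j-1}\frac14e^{-2a_l}$, so that $p_{t_0-1}=1/2$. We prove by induction that $\Phi_j\ge p_j$.

Suppose $j+1\in\{t_0+2i-1,\,t_0+2i\}$, so that $a_{j+1}=\beta_i$. For each $0\le h<i$, the product defining $p_j$ contains at most two factors with $l\in\{t_0+2h-1,\,t_0+2h\}$, and it has no other factors. Each of these is at least $2^{-5\beta_h}$. Since $\beta_0+\dots+\beta_{i-1}\le2\beta_{i-1}$ and $\alpha\le2^{\beta_{i-1}}$,
$$p_j\ge\tfrac12\,2^{-20\beta_{i-1}}\ge\frac{\alpha}{8\beta_i}.$$
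By (10) and the induction hypothesis, $\Phi_j\ge2p_j-p_j=p_j$.

**The Contradiction.** We now have $\Phi_{t-1}>0$, so (9) gives $\mathbb E[Y_t\mathbb 1_{\mathcal N_{t-1}}]>0$. With positive probability, therefore, $\mathcal G_t$ holds, the run on $f_t$ never aborts, and $X_{tm}\notin W_t$. On this event, $\mathcal A$ itself queries exactly $W_t$ on input $f_t$.

The graph $H-W_t$ is connected and has at least two vertices. Extend the walk by one step, to a neighbor of $X_{tm}$ in this graph. The new staircase agrees with $f_t$ on $W_t$, but has a different unique local minimum. So $\mathcal A$ gives the same output on both inputs and is wrong on one of them.

Only finitely many staircases are involved, so $\mathcal A$ errs with positive probability on some fixed input. This is a contradiction. ∎

*Proof of the lower bounds in Theorem 2.* Let $k_0$ be the largest $k$ allowed in Proposition 3. Then $k_0+2\le\log^*n$ and $\log^{(k_0+2)}n<1/\varepsilon_0$, so $\log^*n-k_0=O(1)$.

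*Case 1: $t\le2k_0+2$.* Apply Proposition 3(i) with $k=\lceil t/2\rceil-1$, and use $Z_t(G)\ge Z_{2k+2}(G)$.

*Case 2: $2k_0+2<t\le4\log^*n$.* Apply Proposition 3(ii) with $k=k_0$ and $t_0=t-2k_0$. If $t\le2\log^*n$, then $t_0$ and $\log^{(\lceil t/2\rceil)}n$ are both $O(1)$, which gives the claim. If $t=2\log^*n+u$ with $u\ge1$, then $t_0=O(u)$ and $F(u,1)=\Theta(n/(u\log n))$, which gives the claim again.

*Case 3: $t>4\log^*n$.* Stop an optimal zero-error algorithm before it exceeds $10Z_t(G)$ queries. By Markov's inequality, $R_{t,1/10}(G)\le10Z_t(G)$. Theorem 1 now gives $Z_t(G)=\Omega(F(t,1))$. Since $u=t-2\log^*n\ge t/2$, inequality (2) gives $Z_t(G)=\Omega(F(u,1))$. ∎

## Methodology

This paper was written by an AI model. Its proofs have not been refereed or formally verified. Apart from standard linear algebra and probability, the proofs of Theorems 1 and 2 use one outside result: the conductance bound of [SJ89], stated in Section 4.

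## A Appendix: Expanders

*Proof of Lemma 2.* Let $s=s(G)$. Choose a subgraph $G'$ with no balanced separator of size less than $s$. It has $n'\ge s$ vertices.

Start with $U=V(G')$ and $D=S=\emptyset$. While $|U|>2n'/3$, look for a nonempty $A\subseteq U$ with $|A|\le|U|/2$ that has fewer than $\sigma|A|$ neighbors in $G'[U]$ outside $A$. If there is none, stop. Otherwise, move $A$ from $U$ to $D$, and move those neighbors from $U$ to $S$.

After each move, no edge of $G'$ joins $D$ to $U$, and $|S|<\sigma|D|\le s$. If $|U|=w>2n'/3$ before a move, then $|D|\le n'-w/2<2n'/3$ after it. So if $|U|$ ever dropped to $2n'/3$ or below, $S$ would be a balanced separator of size less than $s$.

The process therefore stops with $|U|>2n'/3\ge2\sigma n/3$ and with no set left to move. Take $H=G'[U]$. ∎

*Proof of Lemma 3.* All staircases agree outside $U$, so queries there can be answered without the oracle. Let $Q$ be the set of vertices of $U$ requested so far, including the current batch. If $|Q|>\sigma^2N/16$, query all of $U$. This set is closed and has size less than $16|Q|/\sigma^2$.

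Otherwise, maintain a set $D$, which starts empty and is kept between rounds, and put $W=Q\cup D$. While some set $A$ violates Definition 2 for $W$, add $A$ to $D$. When none remains, query the new vertices of $W$. This uses no answers from the current round.

We show by induction that $|D|\le2|Q|/\sigma$, which gives $|W|\le3|Q|/\sigma$. Enlarging $Q$ preserves the bound. When a set $A$ is about to be added, Lemma 2 gives
$$\sigma|A|\le|\partial A|\le|W|+\sigma|A|/2.$$
Thus $|A|\le6|Q|/\sigma^2$, and $D'=D\cup A$ has size at most $8|Q|/\sigma^2\le N/2$.

The set $D'$ is the disjoint union of the sets added so far. Every vertex of $\partial D'\setminus Q$ is adjacent to one of these sets, and lay outside $W$ when that set was added. Hence
$$\sigma|D'|\le|\partial D'|\le|Q|+\sigma|D'|/2,$$
so $|D'|\le2|Q|/\sigma$. ∎
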